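\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\NPP}{\mathrm{NP}^{\mathrm{PosSLP}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cH}{\mathcal H}

\title{The Exact Complexity of Rank-One Nonnegative Matrix\\ Factorization in the Component-Wise L1 Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank-one L1-NMF asks for nonnegative vectors $w$ and $h$ that minimize $\|X-wh^\top\|_1$. Seraghiti, Dubrulle, Vandaele and Gillis proved that this problem is NP-hard. In this paper, we determine its complexity exactly. It is complete for $\NPP$, that is, for NP with an oracle for the sign of an integer given by an arithmetic circuit. Our first contribution is hardness for this class, which holds already for matrices with entries in $\{0,1,2\}$. Our second contribution is the matching upper bound, for all rational inputs and without any nondegeneracy assumption. It follows that rank-one L1-NMF is in NP if and only if PosSLP is, and that it is not $\exists\R$-hard unless $\exists\R=\NPP$. The same results hold for rank-one L1 approximation without sign constraints.
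\end{abstract}

\section{Introduction}

Nonnegative matrix factorization in the component-wise L1 norm (L1-NMF) takes a matrix $X\in\R_+^{m\times n}$ and a rank $r$, and minimizes $\|X-WH\|_1$ over $W\in\R_+^{m\times r}$ and $H\in\R_+^{r\times n}$. We study the case $r=1$:
\begin{equation}\label{eq:main}
\OPT=\min_{w\ge0,\ h\ge0}\ \|X-wh^\top\|_1=\min_{w\ge0,\ h\ge0}\ \sum_{i,j}|X_{ij}-w_ih_j| .
\end{equation}
Seraghiti, Dubrulle, Vandaele and Gillis \cite[Section 3]{SDVG} proved that \eqref{eq:main} is NP-hard. Their instances have binary optimal solutions, so the difficulty they capture is combinatorial. In general, optimal solutions can be irrational, and it is not clear that the problem belongs to NP. The obvious upper bound is the class $\exists\R$ of problems that reduce to the existential theory of the reals. We close the gap between these two bounds.

\paragraph{Outline and Contributions}
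Section~\ref{sec:prev} reviews earlier results. Section~\ref{sec:main} states the main theorem and its consequences. Sections~\ref{sec:ratio} and~\ref{sec:hard} prove the lower bound, and Section~\ref{sec:member} proves the upper bound. There are two main contributions:
\begin{enumerate}
\item Rank-one L1-NMF is $\NPP$-hard (Theorem~\ref{th:hard}). The reduction must be accurate to exponentially many bits, while its matrix has polynomial size and entries in $\{0,1,2\}$. We achieve this with gadgets that make no error at all.
\item Rank-one L1-NMF belongs to $\NPP$ (Theorem~\ref{th:member}). An optimal solution may be degenerate and extremely close to a breakpoint of the objective. We show that global optimality still gives enough regularity for a regularized Newton method to work.
\end{enumerate}

\section{Complexity of L1-NMF: previous works}\label{sec:prev}

Gillis and Vavasis \cite{GV} proved that rank-one approximation in the L1 norm without sign constraints (L1-LRMA) is NP-hard for $\{\pm1\}$ matrices. The reduction in \cite{SDVG} transfers this to L1-NMF with binary matrices. Song, Woodruff and Zhong \cite{SWZ} gave lower bounds for approximate solutions under the exponential time hypothesis. Ban et al.\ \cite{Ban} gave an approximation scheme for L1-LRMA of fixed rank, for polynomially bounded integer entries. We know of no earlier hardness result for \eqref{eq:main} beyond NP, and of no upper bound below $\exists\R$. For comparison, NMF in the Frobenius norm is NP-hard at rank two \cite{Van}, and exact NMF is $\exists\R$-complete when the rank is part of the input \cite{Shi}.

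PosSLP was introduced by Allender et al.\ \cite{ABKM}. Its input is a circuit with gates $+,-,\times$ that computes an integer from the constant $1$, and the question is whether that integer is positive. They showed that the sum-of-square-roots problem, which is not known to be in NP, lies in $\mathrm P^{\mathrm{PosSLP}}$. Conditional evidence that PosSLP is hard is given in \cite{BJ}. We have $\mathrm{NP}\subseteq\NPP\subseteq\exists\R$, and neither inclusion is known to be an equality. See \cite{Mei} for recent upper bounds on these classes.

We borrow several ideas. Hadamard blocks that hide unwanted entries come from \cite{GV}, and we balance them with $2\times2$ blocks as in \cite{GV,SDVG}. Rescaling a circuit so that its values stay small is standard; see, e.g., \cite{EY}. Section~\ref{sec:ratio} is in the spirit of prestress stability \cite{CW}, and its third step is a simple case of positive definite matrix completion \cite{GJSW}. Combining Newton's method with algebraic separation bounds goes back to \cite{Tiw,ABKM}, and measuring Newton steps in a norm built from the Hessian comes from \cite{NN}.

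\section{Computational complexity of rank-one L1-NMF}\label{sec:main}

We consider the following decision problem.
\smallskip
\begin{mdframed}
\emph{Problem} L1-NMF

\noindent Input: a rational number $T$ and a matrix $X\in\mathbb Q_+^{m\times n}$.

\noindent Question: is $\OPT\le T$?
\end{mdframed}
\smallskip
Problem L1-LRMA is defined in the same way, with $X$, $w$ and $h$ of arbitrary signs. The minimum is attained in both problems, because the set of feasible matrices $wh^\top$ is closed. All reductions below are deterministic polynomial-time many-one reductions.

\begin{theorem}\label{th:main}
L1-NMF and L1-LRMA are $\NPP$-complete. Both remain $\NPP$-hard when $T$ is a natural number and $X$ has entries in $\{0,1,2\}$.
\end{theorem}

\begin{proof}
For L1-NMF, combine Theorems~\ref{th:hard} and~\ref{th:member} below. If $X\ge0$, replacing $w$ and $h$ by their absolute values does not increase the error, so hardness carries over to L1-LRMA. For membership, guess the signs of the entries of $w$ and $h$, multiply the rows and columns of $X$ by them, and apply Theorem~\ref{th:member}, which allows negative entries in $X$.
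\end{proof}

\begin{corollary}
The sum-of-square-roots problem reduces to L1-NMF. Moreover, L1-NMF is in NP if and only if PosSLP is in NP, and it is $\exists\R$-hard if and only if $\exists\R=\NPP$.
\end{corollary}

\begin{proof}
An integer $v$ is positive exactly when $1-v$ is not. Hence $\mathrm{PosSLP}\in\mathrm{NP}$ implies $\mathrm{PosSLP}\in\mathrm{NP}\cap\mathrm{coNP}$, and so $\NPP=\mathrm{NP}$. The other claims follow directly from Theorem~\ref{th:main} and \cite{ABKM}.
\end{proof}

\section{Simulating polynomials with ratio forms}\label{sec:ratio}

Suppose that the rows and columns are split into groups, and that $w_i=x_p$ and $h_j=1/x_p$ on group $p$. Between breakpoints, the objective of \eqref{eq:main} is then a \emph{ratio form}
\[
g(x)=\sum_{p,q}c_{pq}\frac{x_p}{x_q},\qquad x>0,\quad c_{pq}\in\mathbb Q .
\]
Terms with $p=q$ provide constants. We show that minimizing over auxiliary variables produces, exactly, every small polynomial perturbation of one fixed function. We write $\one$ for an all-ones vector, $e_i$ for unit vectors, and $t^\gamma=\prod_it_i^{\gamma_i}$. Products, quotients and functions of vectors are taken entry by entry.

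\begin{lemma}\label{lem:real}
Let $d\in\{1,2,3\}$ and $\mathcal B=\{-4,\dots,4\}^d$. There are constants $\varepsilon,\rho>0$, a finite set of variables with distinguished \emph{ports} $x_0,x_{\pi_1},\dots,x_{\pi_d}$, ratio forms $g_*$ and $g_\gamma$ $(\gamma\in\mathcal B)$, and a continuous positive map $\chi(t)$, $t\in\R_{>0}^d$, with $\chi(\one)=\one$, $\chi_0=1$ and $\chi_{\pi_i}=t_i^2$, such that the following holds.

Let $U(t)=\sum_{\gamma\in\mathcal B}U_\gamma t^\gamma$ with $|U_\gamma|\le\varepsilon$, and let $g=g_*+\sum_\gamma U_\gamma g_\gamma$. If $x_0=1$ and $\|x-\one\|_\infty\le\rho$, then
\[
g(x)\ \ge\ U(t)-\sum_{i=1}^d(1-t_i)^2,\qquad\text{where } t_i=\sqrt{x_{\pi_i}} .
\]
The two sides are equal at $x=\chi(t)$, for every $t$.
\end{lemma}

\begin{proof}
We use the following fact for $k\in\{1,2\}$ and $L\ge3$.
\begin{itemize}
\item[$(\star)$] If the differences of order $k+1$ of $u:\{-L,\dots,L\}^d\to\R$ vanish along all arithmetic progressions, then $u$ is a polynomial of degree at most $k$.
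\end{itemize}
Indeed, the coordinate directions show that $u$ is a polynomial of degree at most $2$ in each variable. For $\beta\in\{-1,0,1\}^d$, the polynomial $j\mapsto u(j\beta)$ has degree at most $6$ and agrees at seven points with one of degree at most $k$. So each homogeneous part of $u$ of degree greater than $k$ vanishes on $\{-1,0,1\}^d$, and is therefore zero.

Let $\Lambda=\{-8,\dots,8\}^d$. A \emph{triple} is a progression $\tau=(\alpha-\beta,\alpha,\alpha+\beta)$ in $\Lambda$ with $\beta\ne0$. Take a variable $x_\alpha$ for each $\alpha\in\Lambda$, with $\chi_\alpha=t^\alpha$. The ports are $x_0$ and the $x_{2e_i}$. For each unordered pair $\{\alpha,\alpha'\}$ that is consecutive in some triple, take two more variables. Their coordinates in $\chi$ are the arithmetic and harmonic means of $t^\alpha$ and $t^{\alpha'}$.

For a triple $\tau$, denote its three variables by $a,b,c$, its two arithmetic-mean variables by $p,q$, and its two harmonic-mean variables by $\bar p,\bar q$. On the image $\mathcal S$ of $\chi$, we have $b^2=ac$ and
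\begin{align}
2p&=a+b, & 2q&=b+c, & \bar p+\bar q&=2b,\label{eq:R1}\\
2/\bar p&=1/a+1/b, & 2/\bar q&=1/b+1/c, & 1/p+1/q&=2/b.\label{eq:R2}
\end{align}
Call a ratio form $g$ \emph{stationary with value $V$} if $g(\chi(t))=V(t)$ and its partial derivatives in all non-port variables vanish on $\mathcal S$.

\medskip\noindent\textbf{Step 1: stationary forms with value $t^\gamma$.}
Suppose that $\tau\pm\gamma\subset\Lambda$. Let $a',b',c'$ be the variables of $\tau+\gamma$, and let $a'',c''$ be the outer variables of $\tau-\gamma$. Define the ratio form
\[
\Gamma_{\tau,\gamma}=\frac{a'+2b'+c'}4\Big(\frac1p+\frac1q-\frac2b\Big)+\frac{2p-a-b}{2a''}+\frac{2q-b-c}{2c''}.
\]
On $\mathcal S$, we have $(a'+2b'+c')/4=p^2/a''=q^2/c''$, so the derivatives in $p$ and $q$ vanish. Computing the others gives
\begin{equation}\label{eq:dG}
\Gamma_{\tau,\gamma}=0,\qquad \mathrm d\Gamma_{\tau,\gamma}=t^\gamma\Big(\frac{\mathrm db}b-\frac{\mathrm da}{2a}-\frac{\mathrm dc}{2c}\Big)\qquad\text{on }\mathcal S.
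\end{equation}
For $\gamma\in\mathcal B$, the functional $u\mapsto u_\gamma-u_0-\sum_i\frac{\gamma_i}2(u_{2e_i}-u_0)$ vanishes on affine functions on $\mathcal B$. By $(\star)$, it equals $\sum_{\tau\subset\mathcal B}\kappa_\tau(u_b-\frac12u_a-\frac12u_c)$ for some rational $\kappa_\tau$. By \eqref{eq:dG}, the form
\[
g_\gamma=x_\gamma/x_0-\sum_{\tau\subset\mathcal B}\kappa_\tau\Gamma_{\tau,\gamma}
\]
is stationary with value $t^\gamma$.

\medskip\noindent\textbf{Step 2: positivity on two subspaces.}
Let $\mathcal U$ be the space of vectors that vanish at the ports. For stationary $g$ and $u\in\mathcal U$, let $[g](u)$ be the coefficient of $z^2$ in $g(\one+zu)$. By stationarity, it is also the coefficient of $z^2$ in $g(1/(\one+zu))$. Let $P$ be the set of $u\in\mathcal U$ for which $\one+zu$ satisfies \eqref{eq:R1} for all triples. Let $Q$ be the set of $u\in\mathcal U$ for which $1/(\one+zu)$ satisfies \eqref{eq:R2} for all triples. Both are rational subspaces. We use three families of stationary forms.

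\begin{itemize}
\item Let $\Gamma^*_\tau$ be $\Gamma_{\tau,0}$ with $(a,b,c,p,q)$ replaced by $(1/a,1/b,1/c,1/\bar p,1/\bar q)$. This substitution reverses the sign of the differential in \eqref{eq:dG}. Hence $\Theta_\tau=\Gamma_{\tau,0}+\Gamma_\tau^*$ is stationary with value $0$.

Assume \eqref{eq:R1} and scale so that $b=1$. Write $a=1+\hat a$, $c=1+\hat c$, $\bar p=1+\omega$ and $\sigma=\hat a+\hat c$. Up to terms of order three,
\begin{align*}
\Gamma_{\tau,0}&=\frac{(a+2+c)(1-ac)}{2(a+1)(c+1)}=-\frac\sigma2+\frac{(\hat a-\hat c)^2}8,\\
\Gamma^*_\tau&=\frac a{\bar p}+\frac c{\bar q}-1-\frac{a+c}2=\frac\sigma2-\omega(\hat a-\hat c)+2\omega^2.
\end{align*}
Therefore $[\Theta_\tau](u)=\frac18\big(4(u_{\bar p}-u_b)-(u_a-u_c)\big)^2$ on $P$. By symmetry, the same formula holds on $Q$ with $u_p$ in place of $u_{\bar p}$.

Suppose that $u\in P$ and that all $[\Theta_\tau](u)$ vanish. Then
\[
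u_{\bar p}=u_b+\tfrac14(u_a-u_c),\qquad u_{\bar q}=u_b+\tfrac14(u_c-u_a).
\]
The two triples of a four-term progression $a,b,c,f$ share a harmonic-mean variable, so $u_b+\frac14(u_c-u_a)=u_c+\frac14(u_b-u_f)$. This says that the third difference vanishes. By $(\star)$, the restriction of $u$ to $\Lambda$ has degree at most two, and this restriction determines $u$. The same holds on $Q$, with the two kinds of means exchanged.

\item The form $C_i=x_{e_i}/x_0+x_{2e_i}/x_{e_i}-x_{2e_i}/x_0-1$ is stationary with value $-(1-t_i)^2$, and $[C_i](u)=u_{e_i}^2$. If these also vanish, then
\begin{equation}\label{eq:mixed}
u_\alpha=\sum_{i<j}\nu_{ij}\alpha_i\alpha_j\qquad(\alpha\in\Lambda)
\end{equation}
for some numbers $\nu_{ij}$.

\item For $i<j$, let $\tau_k=(ke_j-e_i,\,ke_j,\,ke_j+e_i)$, with variables $a_k,b_k,c_k$. By \eqref{eq:dG},
\[
\Omega_{ij}=\Big(\frac{a_1}{2a_0}+\frac{c_1}{2c_0}-\frac{b_1}{b_0}\Big)+\Gamma_{\tau_1,e_j}-\Gamma_{\tau_0,e_j}
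\]
is stationary with value $0$. Let $u\in P\cup Q$ make all $[\Theta_\tau]$ and $[C_i]$ vanish, so that \eqref{eq:mixed} holds, and put $y=z\nu_{ij}$. On the corresponding curve, $\Gamma_{\tau_0,e_j}=0$.

If $u\in P$, then $(a_k,b_k,c_k)=(1-ky,1,1+ky)$, and the variables $p,q$ of $\tau_1$ are $1\mp y/2$. The bracket is $0$ and $\Gamma_{\tau_1,e_j}=y^2/2+O(y^3)$.

If $u\in Q$, all these values are replaced by their reciprocals. The bracket is $y^2+O(y^3)$, and $\Gamma_{\tau_1,e_j}=p+q-1-(a_1+c_1)/2=-y^2/2+O(y^3)$.

In both cases, $[\Omega_{ij}](u)=\nu_{ij}^2/2$.
\end{itemize}
Recall that if a quadratic form $f_1$ is positive semidefinite and $f_2$ is positive definite on its kernel, then $Kf_1+f_2$ is positive definite for large $K$. Apply this twice, on $P$ and on $Q$. For a small rational $\varepsilon'>0$ and a large integer $K$, the form
\[
\tilde g=\sum_iC_i+\varepsilon'\sum_{i<j}\Omega_{ij}+K\sum_\tau\Theta_\tau
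\]
is stationary with value $-\sum_i(1-t_i)^2$, and $[\tilde g]$ is positive definite on $P$ and on $Q$.

\medskip\noindent\textbf{Step 3: positivity on $\mathcal U$.}
Let $A(x)$ be a linear combination of the relations \eqref{eq:R1}, and let $B(1/x)$ be one of the relations \eqref{eq:R2}. Their product is a stationary ratio form with value $0$ and quadratic part $-A(u)B(u)$. We may therefore add to $[\tilde g]$ the product of any rational linear form that vanishes on $P$ with any that vanishes on $Q$.

Let $I=P\cap Q$, and let $P_1$ and $Q_1$ be its $[\tilde g]$-orthogonal complements in $P$ and $Q$. Write $\mathcal U=I\oplus P_1\oplus Q_1\oplus Z$, with rational bases. The $Q_1$-coordinates vanish on $P$, and the $P_1$-coordinates vanish on $Q$. So we can cancel all cross terms between $P_1$ and $Q_1$, which makes the form positive definite on $P+Q$. The $Z$-coordinates vanish on both $P$ and $Q$, so we can add a large multiple of the sum of their squares. This gives a form $g_*$ that is stationary with value $-\sum_i(1-t_i)^2$ and has $[g_*]$ positive definite on $\mathcal U$.

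\medskip\noindent\textbf{Step 4: conclusion.}
By continuity, there are $\varepsilon,\rho'>0$ such that every $g$ in the statement is convex in the non-port variables on the box $\|x-\one\|_\infty\le\rho'$. Choose $\rho\le\rho'$ so that $\chi(t)$ is in this box whenever $\|t^2-\one\|_\infty\le\rho$. The form $g$ is stationary with value $U(t)-\sum_i(1-t_i)^2$. Hence $\chi(t)$ minimizes $g$ among the points of the box that have the same ports.
\end{proof}

\section{Hardness of rank-one L1-NMF}\label{sec:hard}

We reduce from the following problem.
\smallskip
\begin{mdframed}
\emph{Problem} \textsc{Circuit-Signs}

\noindent Input: a circuit with gates $+,-,\times$, the constant $1$, inputs $b_1,\dots,b_k$, and a set of output gates.

\noindent Question: is there $b\in\{0,1\}^k$ that makes all outputs nonnegative?
\end{mdframed}
\smallskip
This problem is $\NPP$-hard, by the usual argument. Let $b$ describe an accepting computation, including its queries and their answers. A Boolean circuit checks the description; we arithmetize it and output its value minus one. Each query is evaluated by a universal circuit, in which the $j$th value is $v_j=\sum_{i,i'<j}\sum_{\circ\in\{+,-,\times\}}\sigma_{j,i,i',\circ}\,(v_i\circ v_{i'})$ and the bits $\sigma$ select the instruction. Finally, the answer $a\in\{0,1\}$ to a query with value $v$ is correct if and only if $a(v-1)-(1-a)v\ge0$.

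\subsection{From circuits to ratio forms}

\begin{lemma}\label{lem:G}
From an instance of \textsc{Circuit-Signs}, one can compute in polynomial time a function of $N$ positive variables,
\[
G(x)=c_0+\sum_{p\ne q}\Big(c_{pq}\Big(\frac{x_p}{x_q}-1\Big)+d_{pq}\Big|\frac{x_p}{x_q}-1\Big|\Big),
\]
with integer coefficients of polynomial magnitude and $d_{pq}\ge0$, such that:
\begin{itemize}
\item for a yes-instance, $G(x)=0$ for some $x$ whose ratios $x_p/x_q$ are all at most $2$;
\item for a no-instance, $G(x)>0$ for every $x$ whose ratios are all at most $64N$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Scaling the circuit.}
Let $0<\eta\le1/2$. Consider programs $\xi_1,\dots,\xi_n$ in which each step is either a \emph{choice} $\xi_k\in\{0,\eta\}$ or an \emph{operation}
\[
\xi_k=\eta\varphi_k,\qquad\varphi_k\in\{1,\ \xi_i,\ \xi_i\pm\xi_j,\ \xi_i\xi_j\},\quad i,j<k.
\]
Every run satisfies $|\xi_k|\le\eta$. We represent each gate of the circuit as a quotient of two steps, with a positive denominator. The constant is $\eta/\eta$, and an input is a choice divided by $\eta$. For the other gates, use
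\[
\frac ab\pm\frac cd=\frac{\eta(\eta ad\pm\eta cb)}{\eta(\eta bd)},\qquad\frac ab\cdot\frac cd=\frac{\eta ac}{\eta bd}.
\]
The length $n$ is linear in the size of the circuit and does not depend on $\eta$. Let $J$ be the set of indices of the choices and of the numerators of the outputs.

\medskip\noindent\textbf{An exact penalty.}
Put $t_k=1-\xi_k$, and define
\[
\psi_k=(\xi_k-\eta\varphi_k)^2\,\frac{2t_k+1}{t_k^2}\ \text{ for an operation},\qquad
\psi_k=\xi_k(\xi_k-\eta)^2\,\frac{3t_k+1}{4t_k^2}\ \text{ for a choice}.
\]
If $t>0$ and $\xi_j\ge0$ for $j\in J$, then all $\psi_k$ are nonnegative, and they all vanish exactly when $\xi$ is a run. Setting $\eta=0$ shows that
\[
\psi_k=\kappa_k(t_k^2+t_k^{-2}-2)-\xi_k^2+\eta U_k(t),
\]
where $\kappa_k=1$ for an operation and $\kappa_k=1/4$ for a choice. Here $U_k$ is a Laurent polynomial in a set $S_k\ni k$ of at most three variables. Its exponents lie in $[-4,4]$, and its coefficients are bounded by an absolute constant. With $n_i=|\{k:i\in S_k\}|\le n$, we obtain
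\begin{equation}\label{eq:split}
\sum_k\psi_k=\sum_k\kappa_k(t_k^2+t_k^{-2}-2)+\frac1n\sum_k\Big[n\eta U_k-\sum_{i\in S_k}\xi_i^2\Big]+\sum_i\Big(1-\frac{n_i}n\Big)\big[-\xi_i^2\big].
\end{equation}

Fix rational $\varepsilon$ and $\rho\le1/2$ that are valid in Lemma~\ref{lem:real} for $d=1,2,3$. Take $1/\eta$ to be a large constant multiple of $n$. Then the coefficients of $n\eta U_k$ are at most $\varepsilon$ in absolute value, and $\|\chi(t)-\one\|_\infty\le\rho/8$ whenever $\|t-\one\|_\infty\le\eta$.

Introduce variables $x_0=1$ and $x_k=t_k^2$. The first sum in \eqref{eq:split} is a ratio form in these variables. Replace each square bracket by the form from Lemma~\ref{lem:real}, with its own non-port variables. The brackets have nonnegative weights, so the resulting ratio form $g$ satisfies $g\ge\sum_k\psi_k\ge0$ on
\[
\mathcal R=\{x:\ x_0=1,\ \|x-\one\|_\infty\le\rho,\ x_j\le1\text{ for }j\in J\}.
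\]
For a no-instance, $g>0$ on $\mathcal R$. For a yes-instance, an accepting run and the maps $\chi$ give a zero of $g$ in $\mathcal R$ with $\|x-\one\|_\infty\le\rho/8$.

\medskip\noindent\textbf{Removing the constraints.}
Add two variables $x_+$ and $x_-$, and let $N$ be the total number of variables. Put $\theta=1+\rho/4$, $\phi(y)=y+1/y-2$ and $(y)^+=(y+|y|)/2$. Define
\[
G_0=g+K\bigg[\phi\Big(\frac{x_+}{\theta x_0}\Big)+\phi\Big(\frac{\theta x_-}{x_0}\Big)+\sum_p\Big(\Big(\frac{x_p}{x_+}-1\Big)^++\Big(\frac{x_-}{x_p}-1\Big)^+\Big)+\sum_{j\in J}\Big(\frac{x_j}{x_0}-1\Big)^+\bigg],
\]
where $p$ ranges over the variables of $g$ other than $x_0$. For a yes-instance, extend the zero above by $x_\pm=\theta^{\pm1}$. Then $G_0=0$, and all ratios are at most $\theta^2\le2$.

Conversely, suppose that $G_0(x)\le0$ and that all ratios are at most $64N$. Scale so that $x_0=1$. There is a polynomial bound $M$ such that, on the box $[1/(64N),64N]^N$, we have $|g|\le M$ and $g$ is $M$-Lipschitz for the L1 norm. Take the integer $K\ge2M$ to be a large constant multiple of $M$. The two $\phi$ terms then force $x_+\in[1,1+\rho]$ and $x_-\in[1-\rho,1]$.

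Project each $x_p$ onto $[x_-,x_+]$, or onto $[x_-,1]$ if $p\in J$. This gives a point $\hat x\in\mathcal R$. Each coordinate moves by at most twice its contribution to the square bracket, so $g(\hat x)\le G_0(x)\le0$. Hence the instance is a yes-instance.

The forms in Lemma~\ref{lem:real} are fixed, so the coefficients of $G_0$ have a common denominator of polynomial magnitude. Multiplying by it gives $G$.
\end{proof}

\subsection{From ratio forms to matrices}

Let $C=1+|c_0|+\sum_{p\ne q}(|c_{pq}|+d_{pq})$, and let $s$ be the least power of two with $s\ge10^7N^6C$. Let $S$ be the Kronecker product of a Hadamard matrix of order $s/2$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Its rows and columns sum to zero, and its spectral norm is $\sqrt{2s}$. We build an instance $(X,T)$, where $X$ has $N\times N$ blocks of order $s$:
\begin{itemize}
\item $T=N(N-1)s^2-2s\big(c_0+\sum_{p\neq q}d_{pq}\big)$, which is a positive integer.
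\item Each diagonal block is $\one\one^\top$.
\item Each off-diagonal block $(p,q)$ starts as $\one\one^\top-S$. Its zeros form a regular bipartite graph, so they split into $s/2$ perfect matchings, and so do its twos. If $c_{pq}>0$, change $c_{pq}$ matchings of twos into zeros. If $c_{pq}<0$, change $|c_{pq}|$ matchings of zeros into twos. Then change $d_{pq}$ unused matchings of each kind into ones.
\end{itemize}

\begin{theorem}\label{th:hard}
The optimal error for $X$ is at most $T$ if and only if the circuit is a yes-instance of \textsc{Circuit-Signs}. Hence L1-NMF is $\NPP$-hard for matrices with entries in $\{0,1,2\}$.
\end{theorem}

\begin{proof}
Let $\ell(w,h)$ be $\|X-wh^\top\|_1$ with each term $|2-w_ih_j|$ replaced by $2-w_ih_j$. Then $\ell(w,h)\le\|X-wh^\top\|_1$, with equality if no entry of $wh^\top$ exceeds $2$. Write $w^p$ and $h^p$ for the blocks of $w$ and $h$. Then
\begin{equation}\label{eq:ell}
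\ell(w,h)=N(N-1)s^2+s^2\Delta+\sum_{p\ne q}(w^p)^\top Sh^q+E(w,h),\qquad
\Delta=\frac1{s^2}\sum_p\|\one\one^\top-w^p(h^p)^\top\|_1,
\end{equation}
where $E$ accounts for the changed matchings, of which there are at most $2C$. With $y=w_ih_j$, the changes $2\to0$, $0\to2$, $0\to1$ and $2\to1$ contribute
\[
2y-2,\qquad2-2y,\qquad|1-y|-y,\qquad|1-y|-2+y,
\]
respectively. Each is $2$-Lipschitz in $y$ and at most $2+2y$ in absolute value. In particular,
\begin{equation}\label{eq:const}
\ell(w,h)=T+2sG(x)\qquad\text{if } w^p=x_p\one\text{ and }h^p=\one/x_p\text{ for all }p.
\end{equation}

\medskip\noindent\textbf{The \textit{if} part.}
Take the zero of $G$ from Lemma~\ref{lem:G}. Its ratios are at most $2$, so \eqref{eq:const} gives a solution with error exactly $T$.

\medskip\noindent\textbf{The \textit{only if} part.}
Let $(w,h)$ be optimal, with error at most $T$. We first bound its entries. The triangle inequality gives
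\[
\|w\|_1\|h\|_1\ge\|X\|_1-T\ge Ns^2-4sC\ge Ns^2/2 .
\]
Setting $w_i=0$ does not decrease the error, so $w_i\|h\|_1\le2\|X_{i,:}\|_1\le4Ns$. Likewise, $h_j\|w\|_1\le4Ns$. Hence $w_ih_j\le32N$ for all $i,j$. After rescaling, all entries of $w$ and $h$ are at most $B=\sqrt{32N}$.

Now \eqref{eq:ell} and $\ell\le T$ give
\[
s^2\Delta\le2sC+N^2B^2s\sqrt{2s}+2Cs(2+2B^2),
\]
so $\Delta\le1/2$ by the choice of $s$. Let $\bar w_p$ and $\bar h_p$ be the means of $w^p$ and $h^p$. Averaging within a diagonal block yields
\[
\|\one-\bar h_pw^p\|_1\le s\Delta,\qquad\|\one-\bar w_ph^p\|_1\le s\Delta,\qquad|1-\bar w_p\bar h_p|\le\Delta .
\]
Both means therefore lie in $[1/(2B),B]$. Put $x_p=1/\bar h_p$. All ratios of $x$ are at most $2B^2=64N$, and
\[
\|w^p-x_p\one\|_1\le2Bs\Delta,\qquad\|h^p-\one/x_p\|_1\le2\|h^p-\one/\bar w_p\|_1\le4Bs\Delta .
\]
The entries of $w^p-x_p\one$ and $h^p-\one/x_p$ are at most $2B$ in absolute value, so their squared Euclidean norms are at most $8B^2s\Delta$. Since the rows and columns of $S$ sum to zero,
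\[
|(w^p)^\top Sh^q|\le8B^2s\sqrt{2s}\,\Delta .
\]
Along one matching in block $(p,q)$, the numbers $|w_ih_j-x_p/x_q|$ sum to at most $B\cdot2Bs\Delta+2B\cdot4Bs\Delta=10B^2s\Delta$. So $E$ differs from its value at the point in \eqref{eq:const} by at most $40CB^2s\Delta$. Altogether,
\[
T\ge\ell(w,h)\ge T+2sG(x)+s^2\Delta\Big(1-\frac{8\sqrt2N^2B^2}{\sqrt s}-\frac{40CB^2}s\Big)\ge T+2sG(x).
\]
Thus $G(x)\le0$, and the circuit is a yes-instance by Lemma~\ref{lem:G}.
\end{proof}

\section{Short arithmetic certificates for rank-one L1-NMF}\label{sec:member}

In this section, $X$ is any rational matrix, and $\poly$ denotes a polynomial in the input length that may change from line to line. A number is \emph{cheap} if it can be computed from $1$ with $\poly$ operations $+,-,\times,\div$. A positive real is \emph{tame} if it lies between $2^{-2^{\poly}}$ and $2^{2^{\poly}}$. By repeated squaring, tame powers of two are cheap. Hence every tame number has a cheap approximation with relative error $2^{-\poly}$.

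We show that a cheap solution exists whose error is extremely close to $\OPT$. We do not need to find it, because a nondeterministic machine can guess its circuit.

\subsection{The objective near an optimal solution}

We use the following form of quantifier elimination \cite[Theorem 14.16]{BPR}. A formula over the reals of length $L$, with one free variable, two quantifier blocks and integer polynomials of bounded degree, is equivalent to a quantifier-free formula whose polynomials have degrees and coefficient bit lengths at most $2^{L^{O(1)}}$.

\begin{lemma}\label{lem:sep}
There are $R=2^{2^{\poly}}$ and an optimal solution $(w^*,h^*)$ such that all nonzero entries of $w^*$, $h^*$ and $|X-w^*h^{*\top}|$ lie in $[1/R,R]$. Moreover, either $\OPT\le T$ or $\OPT\ge T+1/R$.
\end{lemma}

\begin{proof}
After adding variables for the absolute residuals, the assertion is an $\exists\forall$ formula of polynomial length in the free variable $R$. It holds for all large $R$. Its truth value is constant beyond the largest real root of the polynomials obtained by quantifier elimination. By Cauchy's bound, that root is at most $2^{2^{\poly}}$.
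\end{proof}

If $w^*h^{*\top}=0$, then the zero solution is cheap and optimal. Otherwise, form a bipartite graph on the supports of $w^*$ and $h^*$, joining $i$ and $j$ when $w_i^*h_j^*=X_{ij}$. Number its components $0,\dots,k$. Following a spanning tree of component $p$, write
\[
w_i^*=a_iz_p^*,\qquad h_j^*=b_j/z_p^*,
\]
where $a_i$ and $b_j$ are positive rationals of polynomial length. Rescale so that $z_0^*=1$. All $z_p^*$ are tame. If $k=0$, this optimal solution is cheap, so assume that $k\ge1$. The same formulas associate a feasible solution with every $z>0$ that has $z_0=1$.

A \emph{breakpoint} of the pair $(p,q)$ is a positive value of $z_p/z_q$ at which some residual between components $p$ and $q$ vanishes. Breakpoints are cheap. Let $d_{pq}=d_{qp}$ be the minimum of $1$ and the distances from $\log(z_p^*/z_q^*)$ to the logarithms of these breakpoints. It is tame by Lemma~\ref{lem:sep}. No residual changes sign on
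\[
\mathcal Z=\{z:\ |\log(z_p/z_q)-\log(z_p^*/z_q^*)|\le d_{pq}\text{ for all }p\ne q\}.
\]
On $\mathcal Z$, the error is therefore a ratio form $f(z)$ with coefficients of polynomial length, and $z^*$ minimizes it.

Choose powers of two $\rho_{pq}\in(d_{pq}/4,d_{pq}/2]$. On $\mathcal V=\{v\in\R^{k+1}:v_0=0\}$, define
\[
\|v\|_\rho^2=\sum_{p<q}(v_p-v_q)^2/\rho_{pq}^2 .
\]
Then $\|v\|_\infty\le\frac12\|v\|_\rho$, and hence $\|uv\|_\rho\le\|u\|_\rho\|v\|_\rho$. If $\|v\|_\rho\le1$, the points $z^*(\one+v)$ and $z^*\exp(\pm\operatorname{arcsinh}v)$ lie in $\mathcal Z$.

Write $f(z^*x)=\sum_{p,q}c_{pq}x_p/x_q$, now with real $c_{pq}$, and put
\[
F(v)=f(z^*(\one+v))-\OPT,\qquad\cH(v)=\tfrac12\sum_{p,q}c_{pq}(v_p-v_q)^2 .
\]
By optimality, $\nabla F(0)=0$, the quadratic Taylor term of $F$ is $\cH$, and $\cH$ is positive semidefinite. For $\mu>0$, let
\[
\|v\|_\cH=\cH(v)^{1/2},\qquad\|v\|_\mu^2=\|v\|_\rho^2+\cH(v)/\mu .
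\]
The constant in the next lemma does not depend on $\mu$, on the spectrum of $\cH$, or on the distances $d_{pq}$.

\begin{lemma}\label{lem:reg}
There is $K=2^{\poly}$ such that, for every $\mu>0$,
\begin{align}
|D^3F(v)[a,b,c]|&\le K\mu\|a\|_\mu\|b\|_\mu\|c\|_\mu&&\text{if }\|v\|_\mu\le1/K,\label{eq:third}\\
\tfrac12\cH(v)\le F(v)&\le2\cH(v)&&\text{if }\|v\|_\rho\le1/K.\label{eq:comp}
\end{align}
\end{lemma}

\begin{proof}
Let $\|y\|_\rho\le1$ and $u=\operatorname{arcsinh}y$. The identity
\[
2\cosh(u_p-u_q)-2=(\sinh u_p-\sinh u_q)^2-(\cosh u_p-\cosh u_q)^2
\]
gives
\[
\big(f(z^*e^u)-\OPT\big)+\big(f(z^*e^{-u})-\OPT\big)=2\cH(y)-2\cH\big(\sqrt{\one+y^2}-\one\big).
\]
Both terms on the left are nonnegative. Therefore
\begin{equation}\label{eq:key}
0\le f(z^*e^u)-\OPT\le2\cH(y),\qquad\big\|\sqrt{\one+y^2}-\one\big\|_\cH\le\|y\|_\cH .
\end{equation}

\medskip\noindent\textbf{Products.}
Let $\|y\|_\rho=\theta\le1$, where $\theta$ is chosen below so that $\varepsilon=(1+2\theta^2)^k-1\le1$. Put $Y=y^2$ and $M=\max_{1\le j\le k}\|Y^j\|_\cH$. The monic polynomial with roots $Y_1,\dots,Y_k$ gives a recurrence
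\[
Y^j=\sum_{i=1}^k\gamma_iY^{j-i}\quad(j>k),\qquad|\gamma_i|\le\binom ki\theta^{2i}.
\]
Since $\sum_i2^i|\gamma_i|\le\varepsilon$, induction gives $\|Y^j\|_\cH\le\varepsilon M2^{k-j}$ for $j>k$. Apply \eqref{eq:key} to $\sqrt\tau\,y$ and expand the square root. For all $\tau\in[0,1]$,
\[
\Big\|\sum_{j=1}^k\binom{1/2}j\tau^jY^j\Big\|_\cH\le\|y\|_\cH+\varepsilon M .
\]
Interpolate at $\tau=0,1/k,\dots,1$ and use $|\binom{1/2}j|\ge4^{-j}$. This yields $M\le K_0(\|y\|_\cH+\varepsilon M)$, where $K_0=2^{\poly}$ depends only on $k$. Choose $\theta=2^{-\poly}$ with $\varepsilon K_0\le1/2$. Then $M\le2K_0\|y\|_\cH$. By homogeneity, with $K_1=2K_0/\theta\ge1$,
\[
\|y^2\|_\cH\le K_1\|y\|_\rho\|y\|_\cH\qquad\text{for all }y\in\mathcal V .
\]
It follows that $\|y^2\|_\mu\le K_1\|y\|_\mu^2$. Apply $4ab=(a+b)^2-(a-b)^2$ and the parallelogram law to unit vectors to obtain
\begin{equation}\label{eq:alg}
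\|ab\|_\mu\le K_1\|a\|_\mu\|b\|_\mu .
\end{equation}

\medskip\noindent\textbf{Derivatives.}
Let $\|v\|_\mu\le1/(2K_1)$. By \eqref{eq:alg}, the vector
\[
y=\sinh\log(\one+v)=v-\tfrac12v^2+\tfrac12v^3-\cdots
\]
satisfies $\|y\|_\mu\le1$. Hence $0\le F(v)\le2\mu$ by \eqref{eq:key}.

Now let $\|v\|_\mu,\|a\|_\mu\le1/(4K_1)$, and put $\Pi(\tau)=\prod_{p=1}^k(1+v_p+\tau a_p)$. On $[-1,1]$, we have $2^{-k}\le\Pi\le2^k$, and $\Pi(\tau)F(v+\tau a)$ is a polynomial of degree at most $k+1$ bounded by $2^{k+1}\mu$. Markov's inequality for polynomials and the quotient rule give $|D^3F(v)[a,a,a]|\le2^{\poly}\mu$. Scaling and polarization prove \eqref{eq:third}.

Finally, let $\|v\|_\rho\le1/(2K)$. If $\cH(v)>0$, take $\mu=\cH(v)/\|v\|_\rho^2$, so that $\|v\|_\mu=\sqrt2\|v\|_\rho$. Taylor's formula gives
\[
|F(v)-\cH(v)|\le\tfrac16K\mu\|v\|_\mu^3\le\tfrac12\cH(v).
\]
If $\cH(v)=0$, let $\mu\to0$ in the first inequality. After doubling $K$, this proves \eqref{eq:comp}.
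\end{proof}

\subsection{Convergence of a regularized Newton method}

\begin{theorem}\label{th:member}
For every rational matrix $X$, there are cheap vectors $w,h\ge0$ with $\|X-wh^\top\|_1\le\OPT+1/(2R)$. Hence deciding whether $\OPT\le T$ is in $\NPP$.
\end{theorem}

\begin{proof}
The second claim follows from the first. Guess a circuit for $(w,h)$, and keep numerators and denominators separately. Use the oracle to check that there is no division by zero, to check that $w,h\ge0$, and to find the signs of the residuals. Accept if the error is at most $T+1/(2R)$. This is correct by Lemma~\ref{lem:sep}.

For the first claim, let $K$ be eight times the constant of Lemma~\ref{lem:reg}, and put $\delta=1/(1000K)$.

\medskip\noindent\textbf{The starting point.}
Take a minimum spanning tree on $\{0,\dots,k\}$ for the weights $d_{pq}$. For each tree edge $pq$, there is a cheap approximation of $z_p^*/z_q^*$ with logarithmic error at most $2^{-\poly}d_{pq}$, for any prescribed polynomial. If $d_{pq}=1$, approximate the ratio itself. Otherwise, the ratio is $\beta(1+y)$, where $\beta$ is a breakpoint and $y=e^{\pm d_{pq}}-1$, and we approximate $y$ with small relative error.

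Multiplying along the tree gives a cheap vector $z^0=z^*(\one+v^0)$. Every edge on the tree path from $p$ to $q$ has weight at most $d_{pq}$. So the logarithmic error is at most $k2^{-\poly}d_{pq}$ for every pair, and we can ensure that $\|v^0\|_\rho\le\delta/2$.

Define the Euclidean norm $\|a\|=\|a/(\one+v^0)\|_\rho$. Since $\|\cdot\|_\rho$ is submultiplicative, the two norms are within a factor of $2$. From now on, we use $\|\cdot\|$ in place of $\|\cdot\|_\rho$, also in the definition of $\|\cdot\|_\mu$. Then \eqref{eq:third} and \eqref{eq:comp} hold with the present $K$, and $\|v^0\|\le\delta$.

\medskip\noindent\textbf{One value of $\mu$.}
For a tame power of two $\mu$, let
\[
\Phi_\mu(v)=F(v)/\mu+\|v-v^0\|^2 .
\]
In the coordinates $z=z^*(\one+v)$, this is $f(z)/\mu+\|z/z^0-\one\|_\rho^2$ up to a constant, and all its coefficients are cheap. Newton's method is affine invariant, so each step can be carried out in these coordinates with $\poly$ operations.

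We have $D^2\Phi_\mu(0)[a,a]=2\|a\|_\mu^2$. By \eqref{eq:third}, on the ball $\|v\|_\mu\le1/K$ the Hessian is $K$-Lipschitz and $D^2\Phi_\mu(v)[a,a]\ge\|a\|_\mu^2$. Let $v_\mu$ minimize $\Phi_\mu$ on this ball. From $\Phi_\mu(v_\mu)\le\Phi_\mu(0)\le\delta^2$ and \eqref{eq:comp}, we get
\[
\|v_\mu\|\le2\delta,\qquad\cH(v_\mu)\le2\mu\delta^2,\qquad\|v_\mu\|_\mu\le3\delta .
\]
So $v_\mu$ is an interior point. Started at any $v$ with $\|v\|_\mu\le20\delta$, the Newton iterates stay in the ball and satisfy
\begin{equation}\label{eq:newton}
\|v^{\rm new}-v_\mu\|_\mu\le\tfrac K2\|v-v_\mu\|_\mu^2 .
\end{equation}

\medskip\noindent\textbf{Decreasing $\mu$.}
Consider the eigenvalues of $\cH$ relative to $\|\cdot\|^2$. Let $\lambda^-$ be the largest one that is at most $\mu$, or $0$ if there is none. Let $\lambda^+$ be the smallest one that exceeds $\mu$, or $\infty$ if there is none. Split $v_\mu=a+b$, where $a$ lies in the eigenspaces above $\mu$ and $b$ lies in the others.

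The point $b$ is in the ball, so $\Phi_\mu(v_\mu)\le\Phi_\mu(b)$. Also, $\|b-v^0\|^2-\|v_\mu-v^0\|^2\le2\delta\|a\|$. Using \eqref{eq:comp},
\[
\tfrac12\cH(v_\mu)\le F(v_\mu)\le F(b)+2\mu\delta\|a\|\le8\lambda^-\delta^2+2\mu\delta\sqrt{\cH(v_\mu)/\lambda^+}.
\]
The last term is at most $\frac14\cH(v_\mu)+4\mu^2\delta^2/\lambda^+$. Hence
\begin{equation}\label{eq:jump}
\cH(v_\mu)\le32\delta^2\sigma,\qquad\text{where }\sigma=\lambda^-+\mu^2/\lambda^+\le2\mu .
\end{equation}

Put $\mu_{\rm end}=1/(2R)$. Start with $v=v^0$ and a tame power of two $\mu\ge1$ that exceeds all the eigenvalues. Such a $\mu$ exists because the $|c_{pq}|$ have a tame upper bound. We maintain the invariant $\|v\|_\mu\le20\delta$, which holds initially.

While $\mu>\mu_{\rm end}$, let $\mu'$ be the largest power of two not exceeding $\max(\sigma/4,\mu_{\rm end})$. Then $\sigma/8\le\mu'\le\mu/2$, and \eqref{eq:jump} gives $\|v_\mu\|_{\mu'}\le17\delta$. We have $\|\cdot\|_{\mu'}\le\sqrt{\mu/\mu'}\,\|\cdot\|_\mu$, and $\mu/\mu'$ is tame. By \eqref{eq:newton}, $\poly$ Newton steps therefore give $\|v-v_\mu\|_{\mu'}\le\delta$. Replace $\mu$ by $\mu'$; the invariant is preserved. Each value of $\mu$ is a cheap constant of the circuit, so the circuit does not compute any eigenvalue.

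\medskip\noindent\textbf{The number of rounds.}
At most $k$ rounds have $\mu'<\lambda^-$, since each of them passes an eigenvalue. In any other round except the last, $4\mu'\le\sigma\le\mu'+\mu^2/\lambda^+$. Then $\lambda^+$ is finite, it stays the same in the next round, and
\[
\mu'/\lambda^+\le\tfrac13(\mu/\lambda^+)^2 .
\]
After $j$ consecutive rounds of this kind, $\mu/\lambda^+\le3^{1-2^j}$. Since $\lambda^+/\mu_{\rm end}$ is tame, $j\le\poly$. So there are $\poly$ rounds in total, and the final point $z$ is cheap. It lies in $\mathcal Z$, and by \eqref{eq:comp} its error exceeds $\OPT$ by
\[
F(v)\le2\cH(v)\le800\delta^2\mu_{\rm end}\le1/(2R).\qedhere
\]
\end{proof}

\section{Conclusion}

We showed that rank-one L1-NMF and rank-one L1-LRMA are $\NPP$-complete, which replaces the NP-hardness results of \cite{SDVG,GV} by an exact classification. The upper bound covers all rational matrices, including binary ones. The lower bound uses the three values $0$, $1$ and $2$. For binary matrices, the best lower bound is still the NP-hardness of \cite{SDVG}, and we leave open whether that case is also $\NPP$-hard.

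\end{document}
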